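\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bX}{\bar{\mathbf{X}}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\ba}{\bar{\mathbf{a}}}
\newcommand{\bc}{\bar{\mathbf{c}}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\begin{frontmatter}
\title{Fluid Limits of Overloaded Multi-gated Polling Networks with Renewal Input under First Moment Conditions}
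\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an overloaded cyclic polling network with Markovian rerouting, each queue of which would be stable in isolation. Arrivals are renewal processes, interarrival and service times have finite means, and switchover times have a finite logarithmic moment. Service is multi-gated, with indices that are constant or drawn per customer; for Poisson arrivals, general branching-type disciplines are also allowed. We prove that the queue length process, scaled along an explicit deterministic sequence, converges almost surely to an oscillating piecewise linear path with a possibly random phase. Such a limit was known for Poisson arrivals and $\E B\log B<\infty$, with a geometric scaling sequence. We give an integral test that decides exactly when the geometric scaling works. It shows that $\E B\log B<\infty$ is necessary for Poisson arrivals, but not for renewal arrivals. The logarithmic moment of the switchover times cannot be dropped.
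\end{abstract}
\end{frontmatter}

\section{Introduction}\label{s:intro}

In a polling system one server divides its time among several queues, which it attends in turn. Such systems describe shared resources in communication, production and traffic control; see \cite{BMW11}. When a served customer may rejoin one of the queues, one obtains the polling networks of Sidi et al.\ \cite{SLF}. This paper concerns the way in which such a network fills up when its load $\rho$ exceeds one.

Most of the theory deals with $\rho<1$ or $\rho\uparrow1$. Resing \cite{Resing} showed that, for Poisson arrivals and a large class of disciplines, the queue lengths at polling instants form a multi-type branching process. Van der Mei \cite{vdM} built a heavy-traffic theory on this fact. Heavy traffic with renewal arrivals was studied by Coffman et al.\ \cite{CPR} and, for networks, by Boon et al.\ \cite{BMW16}.

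Much less is known for $\rho>1$. MacPhee et al.\ \cite{MMPV} studied the periodicity of the server's route in transient exhaustive systems with state-dependent switching. Remerova et al.\ \cite{RFZ} found the fluid limit of the cyclic multi-gated system. Liu et al.\ \cite{LWCL} added rerouting and proved that the queue length vector satisfies
\begin{equation}\label{e:old}
\theta^{-n}\X(\theta^n\,\cdot)\to\xi\bX(\cdot/\xi)\qquad\text{a.s.},
\end{equation}
where $\theta>1$ is a Perron root, $\bX$ is a deterministic oscillating path and $\xi$ is a random phase. Both \cite{RFZ} and \cite{LWCL} assume Poisson arrivals, zero switchover times and $\E B_i\log B_i<\infty$ for the service times, and both start from the Kesten--Stigum theorem \cite{KS}. (It is remarked in \cite{RFZ} that switchover times could be handled similarly.) Wang et al.\ \cite{WLCL} later admitted general branching-type disciplines. To our knowledge these are the strongest results available.

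Here we remove all three hypotheses. We allow renewal arrivals, assume only finite means for the interarrival and service times, and assume a logarithmic moment for the switchover times. Each queue must be stable in isolation, and service is multi-gated or, for Poisson arrivals, of branching type (Section \ref{s:model}). The results are as follows.
\begin{itemize}
\item The limit \eqref{e:old} always holds once $\theta^n$ is replaced by an explicit deterministic sequence $c_n$, computed from truncated means (Theorem \ref{t:main}).
\item The sequence $\theta^n$ itself works if and only if a certain integral converges (Theorem \ref{t:test}). For Poisson arrivals this is equivalent to $\E B_i\log B_i<\infty$ for all $i$. For renewal arrivals, heavy tails of interarrival and service times move the phase in opposite directions, and they can cancel (Corollary \ref{c:llogl}).
\item Without the logarithmic moment of the switchover times, no scaling sequence with bounded ratios gives this limit (Theorem \ref{t:switch}).
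\end{itemize}
We also treat positive gating indices that change from visit to visit, under $L\log L$ conditions (Theorem \ref{t:visit}).

For Poisson arrivals, the existence of some norming is what the theorems of Seneta \cite{Seneta}, Heyde \cite{Heyde} and Hoppe \cite{Hoppe} on branching processes suggest. Norming by truncated means, and the logarithmic moment for immigration, also come from that theory; see \cite{AH}. With renewal arrivals, however, there is no embedded branching process. We show instead that the queue lengths obey a slowly varying linear recursion whose relative errors form a convergent series. The main obstacle is the residual interarrival times at the gating instants. We control them by an overshoot bound in the spirit of Lorden \cite{Lorden}.

Section \ref{s:model} defines the model. Section \ref{s:matrix} introduces the mean matrices and the norming, and Section \ref{s:rec} states the linear recursion. The main results are in Section \ref{s:fluid}. The lemmas are proved in Section \ref{s:lemmas} and the theorems in Section \ref{s:thms}. Section \ref{s:ex} works out an example, and Section \ref{s:end} lists open questions.

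\section{Model description}\label{s:model}

A server visits $Q_1,\dots,Q_N$, $N\ge2$, in cyclic order. For $j$ in a nonempty set $\cE$, external customers arrive at $Q_j$ in a renewal stream with interarrival time $A_j>0$ and rate $\lambda_j=1/\E A_j>0$. For $j\notin\cE$ put $\lambda_j=0$. A service at $Q_i$ takes a time $B_i>0$ with $\E B_i=1/\mu_i<\infty$. The customer then joins $Q_j$ with probability $p_{i,j}$, and otherwise leaves. Each visit to $Q_i$ is followed by a switchover time $S_i\ge0$. These quantities form mutually independent i.i.d.\ sequences. Lattice laws are allowed; an arrival at the instant a service ends is counted as occurring during that service.

The matrix $P=(p_{i,j})$ has spectral radius below one, and all total arrival rates $\bm\gamma=\bm\lambda(\mathbf I-P)^{-1}$ are positive. Put
\[
\rho_i=\gamma_i/\mu_i,\qquad \rho=\sum_i\rho_i,\qquad r_i=\lambda_i/\mu_i+p_{i,i}.
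\]

\begin{assumption}\label{a:1}
$\rho>1$, and $r_i<1$ for all $i$.
\end{assumption}
\begin{assumption}\label{a:2}
$\E\log^+S_i<\infty$ for all $i$.
\end{assumption}

Since $\lambda_i\le\gamma_i(1-p_{i,i})$, the condition $\rho_i<1$ of \cite{LWCL} implies $r_i<1$.

Let $\X(t)$ be the queue length vector, with $\X(0)$ fixed and arbitrary. The server starts in front of $Q_1$. If it finds the network empty there, it waits for an arrival. (If the switchover times are not all zero, it may instead keep moving; the proofs cover both rules.) Each queue uses one of two disciplines.

\begin{enumerate}
\item[(G)] \emph{Random multi-gated.} At the start of a visit, the customers in $Q_i$ receive independent indices distributed as $\kappa_i\in\{0,1,\dots,\infty\}$, where $\P(\kappa_i\ge1)>0$. Whoever joins $Q_i$ during a service of index $k$, or by feedback at its end, receives index $k-1$, with $\infty-1=\infty$. The server always takes a customer of highest index, and leaves when no positive index remains. A constant $\kappa_i=k$ gives $k$-gated service, which is gated for $k=1$ and exhaustive for $k=\infty$.
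\item[(B)] \emph{Branching type}, allowed when all external streams are Poisson. During a visit the server neither idles nor preempts, and its decisions use only the past and independent randomization. Given the past, the customers found in $Q_i$ contribute i.i.d.\ pairs (number of services, replacing population), whose law depends only on $i$. The outcome of the visit is the sum of these pairs. The first component is denoted by $\nu_i$, and $\P(\nu_i\ge1)>0$.
\end{enumerate}
For Poisson arrivals (G) is a case of (B), whatever the order of service.

\begin{rem}\label{r:index}
In \cite{RFZ,LWCL} one index is said to be drawn per visit. The proofs there use the branching property, which calls for independent indices per customer, as in (G). The two readings agree for constant $\kappa_i$, but not in general. A $k$-gated visit shrinks a long queue by the factor $r_i^k$, whereas on the limit path in \eqref{e:old} every visit shrinks it by $\E r_i^{\kappa_i}$. We understand \eqref{e:old} in the per-customer sense, and treat per-visit indices in Theorem \ref{t:visit}.
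\end{rem}

We use the following conventions.
\begin{enumerate}
\item Vectors are rows, except those denoted by $\bc$ and $\bu$. The unit vectors are $\be_i$, the $i$th row of $P$ is $\mathbf p_i$, and $|\cdot|$ is the $\ell^1$ norm.
\item $\delta_F$ is the indicator of $F$. Functions converge uniformly on compact subsets of $[0,\infty)$.
\item Estimates $O(\cdot)$ and $o(\cdot)$ of random quantities hold a.s., with random constants.
\end{enumerate}

\section{Mean matrices and their truncations}\label{s:matrix}

In the long run, a service at $Q_i$ changes $\X$ by $\bd_i=\bm\lambda/\mu_i+\mathbf p_i-\be_i$. The number of services per customer found in $Q_i$ will turn out to be
\[
n_i=\sum_{k\ge1}r_i^{k-1}\P(\kappa_i\ge k)\ \text{ under (G)},\qquad n_i=\E\nu_i\ \text{ under (B)}.
\]
No visit is longer than an exhaustive one, so $0<n_i\le1/(1-r_i)$. Hence the matrices
\[
\M_i=\mathbf I+n_i\be_i^\top\bd_i,\qquad \M=\M_1\cdots\M_N
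\]
are nonnegative. They are the matrices of \cite{LWCL}. As there, we use the vector $\bc=(\mathbf I-P)^{-1}(1/\mu_1,\dots,1/\mu_N)^\top$ of mean total service requirements. It satisfies
\begin{equation}\label{e:work}
\bm\lambda\bc=\rho,\qquad \mu_i\bd_i\bc=\rho-1 .
\end{equation}
Number the visits $m=0,1,\dots$, and let $i(m)\equiv m+1\pmod N$ be the queue attended in visit $m$.

\begin{lem}\label{l:PF}
Let Assumption \ref{a:1} hold.
\begin{enumerate}[(i)]
\item There is $m_0$ such that, for all $m$ and all $l\ge m_0$, column $i(m+l)$ of $\M_{i(m)}\cdots\M_{i(m+l-1)}$ is strictly positive. This stays true if the $(i,i)$ entry of each $\M_i$ is replaced by zero.
\item $\M$ has a simple eigenvalue $\theta>1$ that exceeds all others in modulus. Its right eigenvector $\bu$ is strictly positive and its left eigenvector $\bv$ is nonnegative.
\end{enumerate}
\end{lem}

We normalize by $\bv\bc=\rho-1$ and $\bv\bu=1$. Now truncate the input at a level $y$. Put $\lambda_j(y)=1/\E(A_j\wedge y)$ for $j\in\cE$, put $\lambda_j(y)=0$ otherwise, and let
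\begin{gather*}
\beta_i(y)=\E(B_i\wedge y),\qquad r_i(y)=\lambda_i(y)\beta_i(y)+p_{i,i},\\
\bd_i(y)=\beta_i(y)\bm\lambda(y)+\mathbf p_i-\be_i,\\
n_i(y)=\sum_{k\ge1}r_i(y)^{k-1}\P(\kappa_i\ge k)\ \text{ under (G)},\qquad n_i(y)=\E(\nu_i\wedge y)\ \text{ under (B)}.
\end{gather*}
Define $\M_i(y)=\mathbf I+n_i(y)\be_i^\top\bd_i(y)$ and $\M(y)=\M_1(y)\cdots\M_N(y)$.

Since $\M(y)\to\M$ and $\theta$ is simple, we can fix $y_0\ge1$ and $\bar r<1$ such that the following holds for $y\ge y_0$. All $r_i(y)$ are at most $\bar r$. The matrix $\M(y)$ has a dominant eigenvalue $\theta(y)\ge(1+\theta)/2$, with a right eigenvector $\bu(y)$ normalized by $\bv\bu(y)=1$. Both are smooth functions, with bounded derivatives, of the finitely many parameters $\lambda_j(y)$, $\beta_i(y)$ and $\E(\nu_i\wedge y)$. These parameters are bounded and monotone in $y$. Therefore $\M_i(\cdot)$, $\theta(\cdot)$ and $\bu(\cdot)$ \emph{have bounded variation on $[y_0,\infty)$}.

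Define
\begin{equation}\label{e:J}
J(y)=\int_{y_0}^y\Big(\frac{\log\theta}{\log\theta(s)}-1\Big)\frac{ds}{s},\qquad \ell(y)=e^{-J(y)}.
\end{equation}
The function $\ell$ is slowly varying, and $\Psi(y)=\log y+J(y)$ increases strictly to infinity. For large $n$, define $c_n$ by
\begin{equation}\label{e:cn}
\Psi(c_n)=n\log\theta,\qquad\text{that is,}\qquad c_n=\theta^n\ell(c_n).
\end{equation}
Then $c_{n+1}/c_n\to\theta$. The sequence $c_n$ depends neither on $\X(0)$ nor on the switchover times.

\section{A linear recursion at the polling instants}\label{s:rec}

Let visit $m$ begin at $\tau_m$ and end at $\tau_m'$, and let $S^{[m]}$ be the switchover time after it. Put $\X_m=\X(\tau_m)$. The $n$th visit to $Q_i$ begins at $t_i^{(n)}=\tau_{(n-1)N+i-1}$, and we write $t^{(n)}=t_1^{(n)}$. In a statement about visit $m$, the letter $i$ stands for $i(m)$. Terms with $\tau_m<y_0$ are omitted from all series.

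\begin{lem}\label{l:first}
Under Assumption \ref{a:1}, a.s.\ the $\tau_m$ are finite and tend to infinity, the network is nonempty from some time on, and $\tau'_m=O(\tau_m)$. If Assumption \ref{a:2} also holds, then a.s.
\begin{gather}
\sum_m S^{[m]}/\tau_m<\infty,\qquad \tau_{m+1}=O(\tau_m),\qquad\liminf_m\tau_m'/\tau_m>1,\label{e:lac}\\
\X_m\bc=(\rho-1)\tau_m+o(\tau_m),\qquad \X_{m+1}=\X_m\M_i+o(\tau_m),\label{e:rec1}\\
\sup_{\tau_m\le t\le\tau_{m+1}}|\X(t)-\X_m-(t-\tau_m)\mu_i\bd_i|=o(\tau_m).\label{e:interp}
\end{gather}
\end{lem}

These estimates determine the shape of the path. They do not determine its phase, because relative errors $o(1)$ can accumulate. We need a finer notion of smallness.

Let $\cF_m$ be the history up to $\tau_m$, before the indices of visit $m$ are drawn. Call a random sequence $(\varepsilon_m)$ \emph{negligible} if
\[
\sum_m\varepsilon_m^2/\tau_m^2<\infty\quad\text{and}\quad\sum_mH_m\varepsilon_m/\tau_m\ \text{ converges}\qquad\text{a.s.}
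\]
for every $(\cF_m)$-adapted sequence $(H_m)$ with $\sup_m|H_m|<\infty$ a.s. We write $\simeq$ between two sequences whose difference is negligible in each coordinate. Negligible sequences form a linear space, which is closed under multiplication by such $(H_m)$. It contains every sequence with $\sum_m|\varepsilon_m|/\tau_m<\infty$ a.s.

\begin{lem}\label{l:second}
Under Assumptions \ref{a:1} and \ref{a:2}, $\X_{m+1}\simeq\X_m\M_i(\tau_m)$.
\end{lem}

\section{Fluid limit}\label{s:fluid}

Put $\ba_1=\bv$, $\bar b_1=1$ and, for $i=1,\dots,N$,
\[
\ba_{i+1}=\ba_i\M_i,\qquad \bar b_{i+1}=\bar b_i+n_i\bar a_{i,i}/\mu_i .
\]
Lemma \ref{l:PF}(i) gives $\bar a_{i,i}>0$. By \eqref{e:work}, $\ba_i\bc=(\rho-1)\bar b_i$, so $\ba_{N+1}=\theta\bv$ and $\bar b_{N+1}=\theta$. Let $\bX(0)=\mathbf 0$ and
\[
\bX(t)=\theta^k\ba_i+(t-\theta^k\bar b_i)\mu_i\bd_i\qquad\text{for }t\in[\theta^k\bar b_i,\theta^k\bar b_{i+1}),\ k\in\Z .
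\]
This Lipschitz path is the one in \eqref{e:old}. For $w>0$ write $\bX_w(t)=w\bX(t/w)$. Then $\bX_{\theta w}=\bX_w$, and the first coordinate of $\bX_w$ decreases exactly on the intervals $[w\theta^k,w\theta^k\bar b_2]$. So $w\mapsto\bX_w$ is a homeomorphism of the circle $(0,\infty)/\theta^{\Z}$ onto its image.

\begin{thm}\label{t:main}
Let each queue use discipline (G) or (B), and let Assumptions \ref{a:1} and \ref{a:2} hold. There is a random variable $W\in(0,\infty)$ with the following properties.
\begin{enumerate}[(i)]
\item Almost surely, for all $i$ and all $k\in\Z$, as $n\to\infty$,
\[
\frac{t_i^{(n+k)}}{c_n}\to W\theta^k\bar b_i,\qquad
\frac{\X(t_i^{(n+k)})}{c_n}\to W\theta^k\ba_i,\qquad
\frac{\X(c_n\,\cdot)}{c_n}\to\bX_W .
\]
\item Almost surely, $y^{-1}\X(y\,\cdot)-\bX_{W\ell(y)/y}\to\mathbf 0$ as $y\to\infty$ through the reals.
\item If all external streams are Poisson, then $W$ has no atoms. In that case (i) also holds with $n+k$ replaced by $\eta_n+k$ and $W$ replaced by $\xi$, where $\eta_n=\min\{k:t^{(k)}\ge c_n\}$ and $\xi$ is the point of $W\theta^{\Z}$ in $[1,\theta)$.
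\end{enumerate}
\end{thm}

\begin{thm}\label{t:test}
Let the hypotheses of Theorem \ref{t:main} hold.
\begin{enumerate}[(i)]
\item If $J(y)$ has a finite limit $J(\infty)$, then parts (i) and (iii) of Theorem \ref{t:main} hold with $\theta^n$ in place of $c_n$ and $We^{-J(\infty)}$ in place of $W$.
\item Otherwise $\theta^{-n}\X(\theta^n\,\cdot)$ diverges a.s., and it does not converge in probability. If $J$ is unbounded, its set of limit points is a.s.\ the whole family $\{\bX_w:1\le w<\theta\}$.
\end{enumerate}
\end{thm}

\begin{cor}\label{c:llogl}
Let the hypotheses of Theorem \ref{t:main} hold.
\begin{enumerate}[(a)]
\item Suppose that all $\E A_j\log^+A_j$ are finite, as they are for Poisson arrivals. Then \eqref{e:old} holds if and only if all $\E B_i\log^+B_i$ are finite. Otherwise $J(y)\to+\infty$ and $c_n/\theta^n\to0$.
\item Suppose that all $\E B_i\log^+B_i$ are finite. Then \eqref{e:old} holds if and only if all $\E A_j\log^+A_j$ are finite. Otherwise $J(y)\to-\infty$ and $c_n/\theta^n\to\infty$.
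\item Suppose that all queues use (G), and that all $A_j$ and $B_i$ are distributed as constant multiples of one variable $Y$. Then \eqref{e:old} holds, even if $\E Y\log^+Y=\infty$.
\end{enumerate}
\end{cor}

Part (a) and Theorem \ref{t:test}(i) contain the convergence statements of Theorems 5.1 and 5.2 in \cite{LWCL}. The next result shows that Assumption \ref{a:2} is sharp.

\begin{thm}\label{t:switch}
Let each queue use (G) or (B), let Assumption \ref{a:1} hold, and let $\E\log^+S_i=\infty$ for some $i$. Then a.s.\ there is no sequence $y_n\to\infty$ with $\sup_ny_{n+1}/y_n<\infty$ along which $y_n^{-1}\X(y_n\,\cdot)$ converges to one of the paths $\bX_w$.
\end{thm}

Finally, suppose that visit $m$ is $k_m$-gated, for a fixed sequence $(k_m)$. Let $\M^{[m]}$ be the matrix $\M_{i(m)}$ computed with $\kappa_{i(m)}=k_m$. Choose $\bz_0\ge\mathbf0$ with $\bz_0\bc=\rho-1$, and put
\[
\bz_{m+1}=\bz_m\M^{[m]},\qquad s_m=\bz_m\bc/(\rho-1).
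\]
Let $\hat\X$ be the linear interpolation of the points $(s_m,\bz_m)$.

\begin{thm}\label{t:visit}
Let Assumptions \ref{a:1} and \ref{a:2} hold, let $1\le k_m\le\infty$ for all $m$, and let all $\E A_j\log^+A_j$ and $\E B_i\log^+B_i$ be finite. Then there is a random variable $W\in(0,\infty)$ such that a.s.\ $\tau_m/s_m\to W$ and $\X(t)=W\hat\X(t/W)+o(t)$ as $t\to\infty$.
\end{thm}

By conditioning, this covers positive indices drawn once per visit, independently of the input. The path $\hat\X$ then depends on the indices drawn.

\section{Proof of Lemmas \ref{l:PF}, \ref{l:first} and \ref{l:second}}\label{s:lemmas}

\begin{proof}[Proof of Lemma \ref{l:PF}]
(i) Write $i\to j$ if $j\ne i$ and $d_{i,j}>0$. Every $j\in\cE$ receives an edge from every other vertex. Every vertex can be reached from $\cE$, because $\bm\gamma$ is positive. So the graph is strongly connected, and for $j\in\cE$ there is $k$ with $j\to k\to j$.

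Start from a unit vector at visit $m$ and multiply successively by $\M_{i(m)}$, $\M_{i(m+1)},\dots$. Call a visit \emph{active} if the coordinate of the visited queue is positive when it begins. A coordinate can decrease only at a visit to its own queue. Hence one of the first $N$ visits is active, and if $i\to i'$, an active visit to $Q_i$ makes the next visit to $Q_{i'}$ active. So some visit to $Q_j$ is active. By $j\to k\to j$, all later visits to $Q_j$ are active. By strong connectivity, all visits are active after a bounded number of steps. The $(i,i)$ entry of $\M_i$ was not used.

(ii) Let $I$ be the set of $j$ such that $(\M_j)_{j,j}>0$ or $l\to j$ for some $l>j$. Note that $1\in I$. If $j\notin I$, column $j$ of $\M$ vanishes. If $j\in I$, a cycle of active visits leaves coordinate $j$ positive, so column $j$ of $\M^n$ is strictly positive for large $n$. Thus the $I\times I$ block of $\M$ is primitive, and the remaining eigenvalues are zero. The Perron--Frobenius theorem gives $\theta$ and $\bv$, and $\bu=\theta^{-n}\M^n\bu$ is strictly positive.

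By \eqref{e:work}, $\M_i\bc=\bc+(\rho-1)(n_i/\mu_i)\be_i^\top$. Hence $\M\bc>\bc$ in every coordinate, and $\theta>1$.
\end{proof}

Let $x_m=X_i(\tau_m)$, and let $q_m$ be the number of services in visit $m$. Under (G), let $x_{m,k}$ be the number of initial indices that are at least $k$, and $q_{m,k}$ the number of services of index at least $k$. These are the first $q_{m,k}$ services of the visit; let $\sigma_{m,k}\ge\tau_m$ be the time at which they are over. Let $G_m(q)$ count the customers who join $Q_i$ during the first $q$ services, feedback included. Then $q_{m,k}=x_{m,k}+G_m(q_{m,k+1})$ for $k\ge1$. For a finite visit and any $r\in[0,1)$, iteration gives
\begin{equation}\label{e:levels}
q_m=\sum_{k\ge1}r^{k-1}x_{m,k}+\sum_{k\ge1}r^{k-1}\big[G_m(q_{m,k+1})-rq_{m,k+1}\big].
\end{equation}
The first series is the sum of $1+r+\dots+r^{\kappa-1}$ over the $x_m$ initial indices $\kappa$.

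\begin{proof}[Proof of Lemma \ref{l:first}]
(1) \textbf{Flow balance.} A cycle that starts with a nonempty network contains a service with conditional probability bounded away from zero. If all visits are finite, the service times or the switchover times therefore add up to infinity, and $\tau_m\to\infty$. In any case $\X(t)$ is defined for all $t$.

Let $T_j(t)$ be the time spent serving $Q_j$ up to $t$, and put $T_0(t)=t-\sum_{j\ge1}T_j(t)$. The strong laws for arrivals, services and routing, together with \eqref{e:work}, give
\begin{equation}\label{e:balance}
\begin{split}
\X(t)&=\sum_{j=1}^NT_j(t)\mu_j\bd_j+T_0(t)\bm\lambda+o(t),\\
\X(t)\bc&=(\rho-1)t+T_0(t)+o(t).
\end{split}
\end{equation}
So $|\X(t)|/t$ is eventually bounded away from zero and infinity. Since $d_{i,i}=r_i-1<0$, an infinite visit would make $X_i$ negative, so all visits are finite. Moreover
\[
0\le X_i(\tau_m')=x_m-\mu_i(1-r_i)(\tau_m'-\tau_m)+o(\tau_m'),
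\]
which gives $\tau_m'=O(\tau_m)$.

(2) \textbf{The number of services.} For a fixed queue, list in order the initial indices of all its visits under (G), or the numbers of services contributed by the initial customers under (B). This is an i.i.d.\ sequence, which we extend by independent copies if it is finite. Each nonzero term causes a service, so only $O(\tau_m)$ terms are used up to time $\tau_m'$.

Under (B), the strong law now gives
\begin{equation}\label{e:q}
q_m=n_ix_m+o(\tau_m).
\end{equation}
Under (G), it shows that the first series in \eqref{e:levels}, with $r=r_i$, equals $n_ix_m+o(\tau_m)$. The strong laws for the input give $\max_{q\le q_m}|G_m(q)-r_iq|=o(\tau_m)$. So \eqref{e:q} holds here too. Consequently
\begin{equation}\label{e:len}
\tau_m'-\tau_m=n_ix_m/\mu_i+o(\tau_m).
\end{equation}

(3) \textbf{Geometric growth.} For large $m$, some queue holds at least $c\tau_m$ customers at time $\tau_m$, where $c>0$. They are all still present when that queue is next visited. By \eqref{e:len}, $\tau_{m+N}-\tau_m\ge c'\tau_m-o(\tau_{m+N})$ with $c'>0$. So $\tau_m$ grows at least geometrically.

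Under Assumption \ref{a:2}, the Borel--Cantelli lemma gives $S^{[m]}=O(e^{\epsilon m})$ for every $\epsilon>0$. Hence $\sum_mS^{[m]}/\tau_m<\infty$, $T_0(\tau_{m+1})=o(\tau_m)$ and $\tau_{m+1}=O(\tau_m)$. Now \eqref{e:rec1} and \eqref{e:interp} follow from \eqref{e:balance} and \eqref{e:len}.

Iterating \eqref{e:rec1} over $m_0$ visits and using Lemma \ref{l:PF}(i), we get $\liminf x_m/\tau_m>0$. With \eqref{e:len}, this completes \eqref{e:lac}.
\end{proof}

For the rest of this section Assumptions \ref{a:1} and \ref{a:2} hold. By \eqref{e:lac}, a.s.\ $\tau_{m+1}\ge a\tau_m$ for some $a>1$ and all $m\ge m_1$. Summing two geometric series gives
\[
\sum_{m\ge m_1}\frac{(z\wedge\tau_m)^2}{\tau_m}\le\frac{2a}{a-1}\,z\qquad\text{for all }z\ge0 .
\]
So for every integrable $Y\ge0$, with $h_Y(y)=\E[(Y\wedge y)^2]$,
\begin{equation}\label{e:var}
\sum_m\frac{1+h_Y(\tau_m)}{\tau_m}<\infty\qquad\text{a.s.}
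\end{equation}
Two further lemmas are needed for Lemma \ref{l:second}.

\begin{lem}\label{l:mart}
Let $(\cH_m)$ be a filtration with $\cF_m\subset\cH_m$.
\begin{enumerate}[(i)]
\item If $\varepsilon_m$ is $\cH_{m+1}$-measurable, $\E(\varepsilon_m|\cH_m)=0$ and $\sum_m\E(\varepsilon_m^2|\cH_m)/\tau_m^2<\infty$ a.s., then $(\varepsilon_m)$ is negligible.
\item Let $Y_{m,l}$, $l\ge1$, be copies of an integrable $Y\ge0$, and let $g_{m,l}$ be random weights bounded by a constant $C$. Assume that
\begin{enumerate}[(a)]
\item $Y_{m,l}$ is independent of the $\sigma$-field generated by $\cH_m$, $g_{m,1},\dots,g_{m,l}$ and $Y_{m,1},\dots,Y_{m,l-1}$;
\item $g_{m,l}$ and $g_{m,l}Y_{m,l}$ are $\cH_{m+1}$-measurable;
\item a.s.\ there is $L$ such that, for all large $m$, $g_{m,l}\neq0$ implies $l\le L\tau_m$ and $Y_{m,l}\le\tau_m$.
\end{enumerate}
Then $\sum_lg_{m,l}(Y_{m,l}-\phi(\tau_m))\simeq0$, where $\phi(y)=\E(Y\wedge y)$.
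\end{enumerate}
\end{lem}

\begin{proof}
(i) Stop just before the partial sums of $(1+H_m^2)\E(\varepsilon_m^2|\cH_m)/\tau_m^2$ exceed a level $K$. The stopped series $\sum H_m\varepsilon_m/\tau_m$ is an $L^2$-bounded martingale, and the stopped series $\sum\varepsilon_m^2/\tau_m^2$ has mean at most $K$. Let $K\to\infty$.

(ii) For a fixed integer $L$, put
\[
\varepsilon_m^L=\sum_{l\le L\tau_m}g_{m,l}\big(Y_{m,l}\wedge\tau_m-\phi(\tau_m)\big).
\]
By (a), given $\cH_m$ it has mean zero and second moment at most $C^2L\tau_mh_Y(\tau_m)$. It is negligible by (b), part (i) and \eqref{e:var}. By (c), a.s.\ the sum in question equals $\varepsilon^L_m$ for some $L$ and all large $m$.
\end{proof}

Condition (c) holds whenever the terms with nonzero weight are among the first $O(\tau_m)$ terms of one integrable i.i.d.\ sequence, because their maximum is then $o(\tau_m)$.

For $j\in\cE$, let $R_j(t)$ be the time from $t$ to the first external arrival at $Q_j$ strictly after $t$. Let $\cG_m$ be generated by $\cF_m$ and the $R_j(\tau_m)$. This is a filtration.

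\begin{lem}\label{l:res}
For $j\in\cE$, a.s.
\[
\sum_m\frac{R_j(\tau_m)}{\tau_m}<\infty\qquad\text{and}\qquad\sum_m\sum_{k\ge1}\bar r^{\,k}\,\frac{R_j(\sigma_{m,k})}{\tau_m}<\infty,
\]
where the second sum is over the visits of type (G).
\end{lem}

\begin{proof}
Each of these residuals is at most the largest of the first $O(\tau_m)$ interarrival times. For Poisson streams this is $O(\log\tau_m)$, and the claim follows. So we may assume that all queues use (G).

(1) \textbf{An overshoot bound.} Fix $m$ and $k$, and work conditionally on $\cG_m$. Write $y=\tau_m$ and $\sigma=\sigma_{m,k}$. Let $K$ count the arrivals of stream $j$ in $(\tau_m,\sigma]$. Let $A^{(l)}$ be the interarrival time that begins at the $l$th arrival after $\tau_m$. We claim that
\begin{equation}\label{e:over}
\E\big[R_j(\sigma);\ K\ge1,\ A^{(K)}\le y\ \big|\ \cG_m\big]\le C\big(1+h_{A_j}(y)\big),
\end{equation}
with a constant $C$ that does not depend on $m$, $k$ or the indices.

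The law of the visit is unchanged if we draw a customer's service times and routing outcomes in advance, when he enters $Q_i$ (or at $\tau_m$, if he is already there), up to the first outcome that is not a feedback. If $j=i$, let $U^{(l)}$ be the total service time so drawn for the $l$th external arrival. The $U^{(l)}$ are i.i.d., and $r_i<1$ gives
\[
\E U^{(l)}=\frac1{\mu_i(1-p_{i,i})}<\E A_i .
\]
If $j\ne i$, put $U^{(l)}=0$.

For $l\le K$, let $D_l\ge0$ be the time that would pass between the $l$th arrival and $\sigma$ if stream $j$ were cut off after that arrival. For $j=i$, this is the work of index at least $k$ still owed to the customers present, their feedbacks included. For $j\ne i$, cutting the stream has no effect on $\sigma$. In both cases $\{l\le K\}$ and $D_l$ are independent of $(A^{(h)},U^{(h+1)})_{h\ge l}$, and
\[
R_j(\sigma)=A^{(K)}-D_K,\qquad D_{l+1}\le D_l-A^{(l)}+U^{(l+1)}\quad(l<K).
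\]

Fix $z\ge0$, and let $l_0$ be the first $l\le K$ with $D_l\le z$, if there is one. Since $D_l\ge0$, the random walk with steps $A^{(h)}-U^{(h+1)}$, $h\ge l_0$, does not exceed $z$ in its first $K-l_0$ steps. Its steps are i.i.d.\ with positive mean, so its first passage time above $z$ has mean at most $C'(1+z)$ \cite[Chapter 3]{Gut}. Hence
\[
\E\,\#\{l\le K:D_l\le z\}\le C'(1+z).
\]
The left side of \eqref{e:over} is therefore at most
\begin{align*}
\E\sum_{l\le K}(A^{(l)}\wedge y-D_l)^+
&=\int_0^y\P(A_j>z)\,\E\,\#\{l\le K:D_l\le z\}\,dz\\
&\le C'\big(\E A_j+h_{A_j}(y)/2\big).
\end{align*}
This proves \eqref{e:over}. With $U^{(l)}=0$, the same argument proves it for the switchover interval $(\tau_m',\tau_m'+S^{[m]}]$ in place of $(\tau_m,\sigma]$.

(2) \textbf{Summation.} A nonnegative series converges a.s.\ where the series of its conditional means does, by the stopping argument of Lemma \ref{l:mart}(i). For large $m$ the restriction $A^{(K)}\le\tau_m$ holds automatically, for all $k$. Write $R_j^*(\sigma_{m,k})=R_j(\sigma_{m,k})\delta_{\{K\ge1\}}$, and define $R_j^*(\tau_{m+1})$ likewise from the switchover interval. Then \eqref{e:var} and \eqref{e:over} give
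\[
\sum_m\frac1{\tau_m}\Big(R_j^*(\tau_{m+1})+\sum_{k\ge1}\bar r^{\,k}R_j^*(\sigma_{m,k})\Big)<\infty\qquad\text{a.s.}
\]
By \eqref{e:lac}, every late visit contains an arrival of stream $j$. Since $\sigma_{m,1}=\tau_m'$, for large $m$ we have
\[
R_j(\tau_{m+1})\le R_j^*(\sigma_{m,1})+R_j^*(\tau_{m+1}).
\]
This gives the first assertion. The second follows from $R_j(\sigma_{m,k})\le R_j(\tau_m)+R_j^*(\sigma_{m,k})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:second}]
We treat the visits to each queue separately, and write $y=\tau_m$. Let $B^{(l)}$ be the $l$th service time at $Q_i$ after $\tau_m$. Suppose that $\sigma-\tau_m=B^{(1)}+\dots+B^{(q)}+s$, and that stream $j$ has $K_j$ arrivals in $(\tau_m,\sigma]$. Then $R_j(\tau_m)+\sum_{l\le K_j}A^{(l)}=\sigma-\tau_m+R_j(\sigma)$. Rearranging,
\begin{equation}\label{e:wald}
\begin{split}
\frac{K_j}{\lambda_j(y)}-\beta_i(y)q={}&\sum_{l\le q}\big(B^{(l)}-\beta_i(y)\big)-\sum_{l\le K_j}\Big(A^{(l)}-\frac1{\lambda_j(y)}\Big)\\
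&+s+R_j(\sigma)-R_j(\tau_m).
\end{split}
\end{equation}

(1) \textbf{The effect of the services.} For large $m$ we may take $\sigma=\tau_{m+1}$, $q=q_m$ and $s=S^{[m]}$. Whether $l\le q_m$ is decided before the $l$th service starts. Whether $l\le K_j$ is decided by the time $A^{(l)}$ starts. So both sums in \eqref{e:wald} are negligible, by Lemma \ref{l:mart}(ii) with $\cH_m=\cG_m$. The last three terms are negligible by \eqref{e:lac} and Lemma \ref{l:res}. Thus $K_j\simeq\lambda_j(y)\beta_i(y)q_m$.

Lemma \ref{l:mart}(ii), applied to the routing indicators, shows that the number of customers routed to $Q_j$ is $\simeq p_{i,j}q_m$. Therefore
\[
\X_{m+1}\simeq\X_m+q_m\bd_i(y),
\]
and it remains to prove that $q_m\simeq n_i(y)x_m$.

(2) \textbf{Discipline (B).} Apply Lemma \ref{l:mart}(ii) with $\cH_m=\cF_m$, $Y=\nu_i$ and $g_{m,l}=\delta_{\{l\le x_m\}}$. Condition (c) holds by step (2) in the proof of Lemma \ref{l:first}.

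(3) \textbf{Discipline (G).} Use \eqref{e:levels} with $r=r_i(y)\le\bar r$. Given $\cF_m$, the first series is a sum of $x_m=O(\tau_m)$ i.i.d.\ terms with mean $n_i(y)$, each bounded by $1/(1-\bar r)$. By Lemma \ref{l:mart}(i) it is $\simeq n_i(y)x_m$.

The $k$th bracket of the second series is the sum of two terms. The first is
\[
\sum_{l\le q_{m,k+1}}\big(\delta_{\{\text{service $l$ ends in feedback}\}}-p_{i,i}\big).
\]
The second is absent if $i\notin\cE$. Otherwise it is $\lambda_i(y)$ times \eqref{e:wald}, with $j=i$, $\sigma=\sigma_{m,k+1}$, $q=q_{m,k+1}$ and $s=0$.

Multiply by $r^{k-1}$ and sum over $k$. The residuals contribute a negligible sequence by Lemma \ref{l:res}. Apart from the factor $\lambda_i(y)$, the $l$th centred service time and feedback indicator receive the weight $\sum_kr^{k-1}\delta_{\{l\le q_{m,k+1}\}}$. The $l$th centred interarrival time receives the weight $\sum_kr^{k-1}\delta_{\{\text{arrival $l$ occurs by }\sigma_{m,k+1}\}}$. These weights are at most $1/(1-\bar r)$, and each is known when the corresponding service or interarrival time starts. By Lemma \ref{l:mart}(ii) with $\cH_m=\cG_m$, the second series is negligible.
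\end{proof}

\section{Proof of Theorems \ref{t:main}--\ref{t:visit} and Corollary \ref{c:llogl}}\label{s:thms}

\begin{proof}[Proof of Theorem \ref{t:main}]
(1) \textbf{The shape.} By \eqref{e:rec1}, for each fixed $k\ge1$,
\[
\X(t^{(n+k)})=\X(t^{(n)})\M^k+o(|\X(t^{(n)})|).
\]
As $k\to\infty$ we have $\theta^{-k}\M^k\to\bu\bv$, with $\bu$ strictly positive. So the direction of $\bz\M^k$ tends to that of $\bv$, uniformly over nonzero $\bz\ge\mathbf0$. Letting $n\to\infty$ and then $k\to\infty$, we see that the direction of $\X(t^{(n)})$ tends to that of $\bv$.

The first relation in \eqref{e:rec1} now gives $\X(t^{(n)})/t^{(n)}\to\bv$. Using \eqref{e:rec1} again, and then \eqref{e:interp}, we obtain for all $i$ and $k\in\Z$
\begin{equation}\label{e:shape}
\frac{\X(t_i^{(n+k)})}{t^{(n)}}\to\theta^k\ba_i,\qquad
\frac{t_i^{(n+k)}}{t^{(n)}}\to\theta^k\bar b_i,\qquad
\frac{\X(t^{(n)}\,\cdot)}{t^{(n)}}\to\bX .
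\end{equation}
Uniformity near zero comes from $|\X(t)|=O(1+t)$.

(2) \textbf{Growth over one cycle.} Put $\bu_{N+1}(y)=\bu(y)/\theta(y)$ and $\bu_i(y)=\M_i(y)\bu_{i+1}(y)$, so that $\bu_1(y)=\bu(y)$. These functions have bounded variation, and their limits $\bu_i$ satisfy $\ba_i\bu_i=1$. Let
\[
V_m=\X_m\bu_i(\tau_m),\qquad V_m'=\X_{m+1}\bu_{i+1}(\tau_m).
\]
By \eqref{e:shape}, both are asymptotic to $t^{(n)}$ when visit $m$ belongs to cycle $n$. In particular the adapted sequence $\tau_m/V_m$ (set to zero if $V_m\le0$) is a.s.\ bounded.

Lemma \ref{l:second} gives $V'_m\simeq V_m$. So $\sum_m(V_m'/V_m-1)$ and $\sum_m(V_m'/V_m-1)^2$ converge, and hence so does $\sum_m\log(V_m'/V_m)$. Here and below, finitely many initial terms are ignored.

The quantity $\X_{m+1}[\bu_{i(m+1)}(\tau_{m+1})-\bu_{i(m+1)}(\tau_m)]$ equals $V_{m+1}-V_m'$ if $i<N$, and $V_{m+1}-\theta(\tau_m)V_m'$ if $i=N$. After division by $V_m'$ it is absolutely summable, by bounded variation. For the same reason $\sum_n|\log\theta(t_N^{(n)})-\log\theta(t^{(n)})|<\infty$.

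Add the increments of $\log V_m$ over each cycle, and use $V_{(n-1)N}/t^{(n)}\to1$. This yields
\begin{equation}\label{e:cycle}
\log\frac{t^{(n+1)}}{t^{(n)}}=\log\theta(t^{(n)})+e_n,\qquad\text{where }\sum_ne_n\text{ converges a.s.}
\end{equation}

(3) \textbf{Deterministic norming.} The function $g(y)=\log\theta/\log\theta(y)$ has bounded variation and tends to one. Since $t^{(n+1)}/t^{(n)}$ is bounded, \eqref{e:cycle} gives
\[
\Psi(t^{(n+1)})-\Psi(t^{(n)})=\int_{t^{(n)}}^{t^{(n+1)}}g(s)\frac{ds}s=\log\theta+g(t^{(n)})e_n+O(\omega_n),
\]
where $\omega_n$ is the variation of $g$ on $[t^{(n)},t^{(n+1)}]$. We have $\sum\omega_n<\infty$, and $\sum g(t^{(n)})e_n$ converges by summation by parts. By \eqref{e:cn}, $\Psi(t^{(n)})-\Psi(c_n)$ therefore has a finite limit, which we call $\log W$. As $g\to1$, it follows that $t^{(n)}/c_n\to W$. With \eqref{e:shape}, this proves (i).

For $c_n\le y<c_{n+1}$ the ratio $y/c_n$ is bounded, so (i) gives $y^{-1}\X(y\,\cdot)-\bX_{Wc_n/y}\to\mathbf0$. Since $c_n=\theta^n\ell(c_n)$ and $\ell(c_n)/\ell(y)\to1$, part (ii) follows.

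(4) \textbf{No atoms.} Let the streams be Poisson. As long as the network does not empty, $\X(t^{(n)})$ evolves as a multi-type branching process, with i.i.d.\ immigration caused by the switchover times \cite{Resing}. Let $(\mathbf Z_k)_{k\ge1}$ be the process without immigration, with $\mathbf Z_1=\be_1$.

Apply (i) to the network with zero switchover times started from $\be_1$. It shows that $\mathbf Z_k\bc/c_k$ converges a.s.\ to a variable $\zeta$, which is positive exactly when $\mathbf Z$ survives. The process $\mathbf Z$ lives on the types in $I$, where its mean matrix is primitive with Perron root $\theta>1$. So it survives with positive probability \cite[Section V.3]{AN}. It also dies out with positive probability, since the first customer may leave before any arrival. Thus $\zeta$ is not constant. By the Kolmogorov--Rogozin inequality \cite[Chapter 2]{Petrov}, the largest atom $\alpha(q)$ of a sum of $q$ independent copies of $\zeta$ tends to zero as $q\to\infty$.

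Run the branching process with immigration from the state $\X(t^{(n)})$. It is the sum of $q=X_1(t^{(n)})$ independent copies of $\mathbf Z$ and an independent remainder. Unless the network is empty at some time $t\ge t^{(n)}$, we get
\[
(\rho-1)\theta^{n-1}W=\zeta^{(1)}+\dots+\zeta^{(q)}+\zeta',
\]
where $\zeta'$ is the upper limit of the normalized remainder. Hence, for every $w$,
\[
\P(W=w)\le\E\,\alpha(X_1(t^{(n)}))+\P(\X(t)=\mathbf0\text{ for some }t\ge t^{(n)}).
\]
Both terms tend to zero, by $\bar a_{1,1}>0$ and Lemma \ref{l:first}.

So a.s.\ $W=\xi\theta^h$ with $1<\xi<\theta$ and $h\in\Z$. By (i), $\eta_n=n-h$ for large $n$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:test}]
If $J$ has a finite limit, then $c_n/\theta^n\to e^{-J(\infty)}$. This gives (i); the statement about $\eta_n$ follows as in the last paragraph.

In general, Theorem \ref{t:main}(ii) gives $\theta^{-n}\X(\theta^n\,\cdot)-\bX_{W\ell(\theta^n)}\to\mathbf0$. The oscillation of $J$ on $[\theta^n,\theta^{n+1}]$ tends to zero. So if $J$ has no finite limit, the limit points of $J(\theta^n)$ modulo $\log\theta$ include an arc. They fill the circle if $J$ is unbounded. Different points of the circle give different paths. Hence two deterministic subsequences have a.s.\ different limits, and all of (ii) follows.
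\end{proof}

\begin{proof}[Proof of Corollary \ref{c:llogl}]
(1) \textbf{Monotonicity of the Perron root.} Regard $\theta$ as a function of the $\lambda_j$ with $j\in\cE$, the $\beta_i=1/\mu_i$, and the $n_i$ of the queues of type (B). For a partial derivative $\partial$ at the true parameters,
\[
\partial\theta=\bv(\partial\M)\bu=\theta\sum_i\bar a_{i,i}\big[(\partial n_i)\,\bd_i\bu_{i+1}+n_i(\partial\bd_i)\bu_{i+1}\big].
\]
The vectors $\bu_i$ are strictly positive, because no $\M_l$ has a zero row. The matrix $\M_l$ changes only coordinate $l$ of a column vector. So coordinate $i$ of $\bu_i$ is $\be_i\bu$, and that of $\bu_{i+1}$ is $\be_i\bu/\theta$. Hence
\[
n_i\bd_i\bu_{i+1}=(1-1/\theta)\,\be_i\bu>0 .
\]
Under (G), $n_i$ is nondecreasing in $r_i$. Also $\partial\bd_i/\partial\beta_i=\bm\lambda$ and $\partial\bd_i/\partial\lambda_j=\beta_i\be_j$. So every partial derivative of $\theta$ is strictly positive.

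By the mean value theorem, for large $y$,
\begin{equation}\label{e:mvt}
\begin{split}
g(y)-1={}&\sum_iC_i(y)\,\E(B_i-y)^++\sum_{i\text{ of type (B)}}C_i'(y)\,\E(\nu_i-y)^+\\
&-\sum_{j\in\cE}C_j''(y)\,\E(A_j-y)^+,
\end{split}
\end{equation}
where all coefficients have limits in $(0,\infty)$. Moreover $\int_1^\infty\E(Y-y)^+\,dy/y$ is finite exactly when $\E Y\log^+Y$ is. So (a) and (b) follow from Theorem \ref{t:test}, once we know that $\E B_i\log^+B_i<\infty$ implies $\E\nu_i\log^+\nu_i<\infty$ under (B).

(2) \textbf{The moment of $\nu_i$.} We use a variant of the busy period recursion in \cite{RFZ,LWCL}. Let $F$ be the number of customers who join $Q_i$ at one service. Given $B_i$, it is a Poisson variable of mean $\lambda_iB_i$ plus an indicator. So $\E F=r_i$ and $\E F\log^+F<\infty$.

The variable $\nu_i$ is stochastically at most the total progeny of a Galton--Watson process with offspring $F$. Let $\Gamma_k$ be the progeny up to generation $k$. Then $\E\Gamma_k\le z:=1/(1-r_i)$ and $\Gamma_{k+1}=1+\sum_{l\le F}\Gamma_k^{(l)}$, with i.i.d.\ copies $\Gamma_k^{(l)}\ge1$. For each $l\le F$,
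\[
\Gamma_{k+1}\le\Gamma_k^{(l)}\Big(2+\sum_{h\le F,\,h\neq l}\Gamma_k^{(h)}\Big).
\]
By Jensen's inequality,
\[
\E\,\Gamma_{k+1}\log\Gamma_{k+1}\le\log z+r_i\,\E\,\Gamma_k\log\Gamma_k+z\,\E F\log(2+zF).
\]
Since $\Gamma_0=1$ and $r_i<1$, these moments are bounded. Monotone convergence finishes the step.

(3) \textbf{Part (c).} Under (G), $\M(y)$ is a smooth function of the products $\lambda_j(y)\beta_i(y)$. Let $\phi(y)=\E(Y\wedge y)$. If $A_j$ and $B_i$ are copies of $aY$ and $bY$, then
\[
\lambda_j(y)\beta_i(y)=\frac{\lambda_j}{\mu_i}\cdot\frac{\phi(y/b)}{\phi(y/a)}.
\]
Since $\phi$ is monotone and bounded, $\int_1^\infty|\phi(y/b)-\phi(y/a)|\,dy/y<\infty$. So the integral in \eqref{e:J} converges absolutely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:switch}]
By Lemma \ref{l:first}, $\tau_{m+1}=O(\tau_m)+S^{[m]}$. If $S^{[m]}/\tau_m$ stayed bounded, then $\tau_m$ and $S^{[m]}$ would grow at most geometrically. This has probability zero, because the Borel--Cantelli lemma gives $\limsup m^{-1}\log^+S^{[m]}=\infty$.

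So a.s.\ there are switchover intervals $[s,s']$ with $s\to\infty$ and $s'/s\to\infty$. On these intervals $X_1$ is nondecreasing. If $y_n\to\infty$ with bounded ratios, all but finitely many of them contain an interval $[y_n,\theta y_n]$. Any limit of $y_n^{-1}X_1(y_n\,\cdot)$ is therefore nondecreasing on $[1,\theta]$. The first coordinate of $\bX_w$ is not.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:visit}]
(1) \textbf{The recursion.} Since $k_m\ge1$, the off-diagonal entries in row $i$ of $\M^{[m]}$ are at least $d_{i,j}$. By Lemma \ref{l:PF}(i), there is $\epsilon>0$ such that, for all $m$ and $m_0\le l<m_0+N$,
\begin{equation}\label{e:col}
\text{every entry in column $i(m+l)$ of $\M^{[m]}\cdots\M^{[m+l-1]}$ is at least $\epsilon$.}
\end{equation}
The proofs of Lemmas \ref{l:first} and \ref{l:second} apply with $\M^{[m]}$ in place of $\M_i$. Indeed, the first series in \eqref{e:levels} now equals $x_m\sum_{0\le k<k_m}r^k$ exactly, \eqref{e:col} replaces Lemma \ref{l:PF}(i), and no other estimate depends on the indices.

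By the $L\log L$ conditions and \eqref{e:lac}, the differences $\lambda_j(\tau_m)-\lambda_j$ and $\beta_i(\tau_m)-1/\mu_i$ are absolutely summable. The function $\sum_{0\le k<k_m}r^k$ is Lipschitz on $[0,\bar r]$, uniformly in $m$. So the truncation can be removed, and $\X_{m+1}\simeq\X_m\M^{[m]}$.

(2) \textbf{A substitute for $\bu$.} Fix a large $m'$. For $m\le m'$ let $\bu^{[m]}$ be $\M^{[m]}\cdots\M^{[m']}\bc$ divided by $\bz_{m'+1}\bc$. Then
\begin{equation}\label{e:dual}
\bu^{[m]}=\M^{[m]}\bu^{[m+1]},\qquad\bz_m\bu^{[m]}=1 .
\end{equation}
Let $m\le m'-m_0-N$. Every entry of $\bu^{[m+m_0]}$ equals entry $i(m+l)$ of $\bu^{[m+l]}$ for some $l$ with $m_0\le l<m_0+N$. By \eqref{e:col} and the boundedness of the matrices, the entries satisfy
\[
\min\bu^{[m]}\ge\epsilon\max\bu^{[m+m_0]}\ge\epsilon'\max\bu^{[m]}
\]
for a constant $\epsilon'>0$. So all entries of $s_m\bu^{[m]}$ lie in a fixed compact subset of $(0,\infty)$. Letting $m'\to\infty$ along a diagonal subsequence, we obtain vectors with this property and \eqref{e:dual} for all $m$.

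(3) \textbf{Convergence.} Put $V_m=\X_m\bu^{[m]}$, which is of exact order $\tau_m/s_m$. Then
\[
V_{m+1}/V_m-1=(\X_{m+1}-\X_m\M^{[m]})\,\bu^{[m+1]}/V_m,
\]
and $\tau_m\bu^{[m+1]}/V_m$ is adapted and a.s.\ bounded. By step (1), these terms and their squares have convergent sums. So $V_m\to W\in(0,\infty)$ a.s.

Let $\bm\pi_m$ have coordinates $(\X_m-V_m\bz_m)_j\,u_j^{[m]}$. These vectors are bounded and have sum zero. They satisfy $\bm\pi_{m+1}=\bm\pi_m\Pi_m+o(1)$, where $\Pi_m$ is the stochastic matrix with entries $\M^{[m]}_{j,k}u_k^{[m+1]}/u_j^{[m]}$. By \eqref{e:col}, every product of $m_0$ consecutive $\Pi_m$ has a column bounded below by a positive constant. It therefore contracts vectors of sum zero by a fixed factor, and $\bm\pi_m\to\mathbf0$.

Thus $\X_m=W\bz_m+o(s_m)$, and $\tau_m/s_m\to W$ by \eqref{e:rec1}. The path $\hat\X$ has slope $\mu_i\bd_i$ on $[s_m,s_{m+1}]$, so \eqref{e:interp} completes the proof.
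\end{proof}

\section{An example}\label{s:ex}

Take two exhaustive queues without rerouting, under Assumptions \ref{a:1} and \ref{a:2}. Multiplying out the matrices gives
\[
\theta(y)=\frac{r_1(y)\,r_2(y)}{(1-r_1(y))(1-r_2(y))},\qquad r_i(y)=\frac{\E(B_i\wedge y)}{\E(A_i\wedge y)}.
\]
Let $A_2$ and $B_2$ be exponential. Let $Y>0$ have mean one and $\P(Y>y)\sim K/(y\log^2y)$ with $K>0$, so that $\E(Y-y)^+\sim K/\log y$. Put $\chi=K/((1-\rho_1)\log\theta)$.
\begin{enumerate}
\item If $A_1$ is exponential and $B_1$ is a copy of $Y/\mu_1$, then $J(y)\sim\chi\log\log y$ and $c_n=\theta^nn^{-\chi+o(1)}$.
\item If $B_1$ is exponential and $A_1$ is a copy of $Y/\lambda_1$, then $J(y)\sim-\chi\log\log y$ and $c_n=\theta^nn^{\chi+o(1)}$.
\item If $A_1$ and $B_1$ are copies of $Y/\lambda_1$ and $Y/\mu_1$, then $J$ converges as in Corollary \ref{c:llogl}(c), and \eqref{e:old} holds.
\end{enumerate}
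The three networks have the same rates, the same $\theta$ and the same path $\bX$. In the first two, $\theta^{-n}\X(\theta^n\,\cdot)$ travels round the circle of phases forever, in opposite directions.

\section{Conclusions and further research}\label{s:end}

For multi-gated service, the oscillating fluid limit of an overloaded polling network needs neither an embedded branching process nor an $L\log L$ condition. Finite means suffice, together with a logarithmic moment of the switchover times. The rates and the disciplines fix the shape of the limit, and the tails of the input fix the drift $\ell$ of its phase.

We have not determined the law of $W$. For Poisson arrivals we showed only that it has no atoms; under the hypotheses of \cite{RFZ,LWCL}, those papers express the law of the phase through Kesten--Stigum limits. For renewal arrivals $W$ can be constant, as it is when the whole network is deterministic, and a criterion for the absence of atoms remains open. It would also be natural to extend Theorem \ref{t:visit} to first moments and to visits that may be skipped.

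\end{document}
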